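\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{Limits of Stability Criteria for Networked Smith Predictors:\\ The Benefit of Skipping Old Packets Has No Computable Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small gain criteria for filtered Smith predictors in packetized networks turn a magnitude plot into an admissible packet delay. This paper shows that no criterion of this kind can stay close to the true admissible delay when the receiver skips old packets. Fix any stable, minimum phase, single-input single-output plant with rational coefficients and dead time. For every Turing machine, a filtered Smith predictor for this plant is constructed in polynomial time. If old packets are skipped, the largest admissible delay is essentially a known multiple of the running time of the machine. If they are not skipped, it is bounded by a polynomial in the size of the machine. The gap between the protocols therefore exceeds every computable function. For the skipping protocol, so does the conservatism of every algorithm that returns a guaranteed delay bound. Moreover, stability for all delay bounds is undecidable under this protocol, and stability for one bound given in binary is EXPTIME-hard. The predictors used are of high order and have no integral action.
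\end{abstract}

\section{Introduction}

A filtered Smith predictor \cite{Normey2009} compensates a constant dead time. Once its measurements pass through a network, one needs to know how much additional, time-varying delay it tolerates. Sufficient conditions are available from the small gain theorem \cite{Kao2004} and from linear matrix inequalities (LMIs), e.g., \cite{Li2011}.

Steinberger and Horn \cite{SH_LCSS,SH_Smith} pointed out that the answer depends on how the receiver selects and holds packets. For the filtered Smith predictor, they give a test $\|M\|_\infty\alpha<1$ for three protocols \cite{SH_Smith}. The three gains $\alpha$ stated there differ by a factor of less than $1.6$. The smallest one belongs to protocol $\mathcal P_1$, which uses packet numbers to skip old packets. In \cite{SH_acausal}, the test is sharpened by optimizing the nominal delay. These works leave open how far apart the true admissible delays of the protocols can be, and how much of the remaining conservatism a better criterion could remove.

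The closest negative result known to us is due to Jungers, D'Innocenzo and Di Benedetto \cite{Jungers2014}. Building on hardness results for matrix products such as \cite{Blondel2000}, they show that stability under switching delays is NP-hard and that boundedness is undecidable. Their reduction uses as many inputs as states, and a gain matrix that switches with the delay. NP-hardness is also known for systems with many uncertain constant delays \cite{Toker1996}. Recently, uniform stability of continuous-time switched linear systems was shown to be undecidable \cite{Switched2026}. These results do not cover the loop of \cite{SH_Smith}, in which all blocks are time-invariant and the network only decides when one scalar is updated, and from which packet.

The present paper exploits a different source of complexity. Under $\mathcal P_1$, the packets in transit form a queue that may lose entries but cannot reorder them. Finite automata with such lossy storage have undecidable recurrence and termination problems, as shown by Abdulla and Jonsson \cite{Abdulla1996} and by Mayr \cite{Mayr2003}. We borrow their idea of a computation that restarts forever in a fixed amount of storage, together with the classical encoding of computations by tiles \cite{Berger1966}. The new step is to let one scalar linear filter take the place of the automaton. For any fixed stable minimum phase plant with rational coefficients, this gives the following contributions:
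\begin{enumerate}
\item[(a)] A filtered Smith predictor is constructed whose admissible delay under $\mathcal P_1$ follows the running time of a given Turing machine.
\item[(b)] The same loop tolerates only a polynomially large delay under the two other protocols. Hence the benefit of skipping old packets has no computable bound.
\item[(c)] Every algorithm that returns a guaranteed delay bound for $\mathcal P_1$ is conservative beyond any computable factor, even on loops whose admissible delay is finite.
\item[(d)] Under $\mathcal P_1$, stability for all delay bounds is undecidable, and no polynomial-time test is exact for a bound given in binary.
\end{enumerate}
Section~\ref{sec:problem} defines the loop and Section~\ref{sec:limits} states the results. The predictor is built in Section~\ref{sec:design}, and Section~\ref{sec:summary} lists open questions. The appendices contain the stability analysis.\medskip

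\emph{Notation:} Sequences are indexed by $\mathbb Z$, and $\|\cdot\|$ is the $\ell_2$ norm. Products, quotients and inequalities of sequences are taken elementwise. The averaging operator $S$ and its transpose are
\[
(Sa)_j=\tfrac12(a_{j-1}+a_j),\qquad (S^Ta)_j=\tfrac12(a_j+a_{j+1}).
\]

\section{Problem Formulation}\label{sec:problem}

We use the loop of \cite{SH_Smith} with an exactly known plant and unit prefilter. With reference $r$, disturbance $w$ and receiver output $\hat y$, it reads
\begin{equation}\label{eq:loop}
y=\hat Pz^{-\hat\tau}(u+w),\qquad u=C\,(r-F\hat y-Hu),\qquad H=\hat P\,(1-z^{-\hat\tau}F).
\end{equation}
The integer $\hat\tau\ge0$ collects the dead time and the minimal network delay. All signals are scalar and vanish for $k<0$.

\begin{assumption}[Plant]\label{as:plant}
The delay $\hat\tau$ and the proper transfer function $\hat P\neq0$ are fixed. The coefficients of $\hat P$ are rational, and its poles and finite zeros lie in $|z|<1$.
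\end{assumption}

A \emph{design} $\mathcal D=(C,F)$ is a pair of proper transfer functions with rational coefficients that obeys the design rules of \cite{SH_Smith}. That is, $C$ internally stabilizes $\hat P$, and $F$ is stable with $F(1)=1$. The bit length of its coefficient lists is denoted by $|\mathcal D|$.

\begin{definition}[Protocols]
Packet $j$ contains $y_j$ and arrives at time $j+\tau_j$, where $\tau_j\in\{0,\dots,\bar\tau\}$ is arbitrary. If nothing arrives at time $k$, then $\hat y_k=\hat y_{k-1}$. Otherwise $\hat y_k$ is taken from
\begin{enumerate}
\item[(i)] the newest packet received up to time $k$ (protocol $\mathcal P_1$),
\item[(ii)] the newest packet that arrives at time $k$ (protocol $\mathcal P_2$),
\item[(iii)] any packet that arrives at time $k$ (protocol $\mathcal P_3$).
\end{enumerate}
\end{definition}

\begin{definition}[Admissible delay]
The loop is \emph{stable} for $\mathcal P_i$ and $\bar\tau$ if there is a $\gamma$ such that $\|y\|+\|u\|\le\gamma(\|r\|+\|w\|)$ for all inputs, delays and permitted selections. The supremum of these $\bar\tau$ is the \emph{admissible delay} $\tau_i^*\in\mathbb N\cup\{\infty\}$.
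\end{definition}

Stability for one bound implies stability for all smaller bounds. Also $\tau_3^*\le\tau_2^*$, since $\mathcal P_3$ permits the selection made by $\mathcal P_2$.

\section{Limits of the Stability Analysis}\label{sec:limits}

\subsection{Loops with a prescribed admissible delay}

Turing machines are deterministic, have a halting state, and work on a one-sided tape whose left end they never cross. The running time $T\in\mathbb N\cup\{\infty\}$ always refers to the blank tape.

\begin{theorem}[Admissible delay and running time]\label{th:main}
Let Assumption~\ref{as:plant} hold. A polynomial-time algorithm maps each Turing machine to a design $\mathcal D$ and a positive integer $\Lambda$, bounded by a polynomial in the size of the machine, such that
\begin{equation}\label{eq:main}
\Lambda T\le\tau_1^*\le\tfrac54\Lambda(T+1)\qquad\text{and}\qquad \tau_3^*\le\tau_2^*\le\tfrac52\Lambda .
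\end{equation}
In particular, $\tau_1^*=\infty$ if and only if the machine does not halt.
\end{theorem}

\begin{IEEEproof}
The algorithm is given in Section~\ref{sec:design}. The upper bounds are proven in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
LMI criteria such as \cite{Li2011} use the model $\hat y_k=y_{k-\tau_k}$ with a free delay $0\le\tau_k\le\bar\tau$. The pattern that destabilizes $\mathcal P_2$ in Appendix~\ref{app:upper} only uses samples of age below $\frac52\Lambda$, so it destabilizes this model too. It was shown in \cite{SH_Smith} that the model can be too optimistic for $\mathcal P_3$. For $\mathcal P_1$, even an exact analysis of the model can be too pessimistic by an unbounded factor.
\end{remark}

\subsection{Consequences for stability criteria}

\begin{theorem}[Limits of stability criteria]\label{th:limits}
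Let Assumption~\ref{as:plant} hold, and let $\psi:\mathbb N^2\to\mathbb N$ be any computable function.
\begin{enumerate}
\item[(i)] There is a design with $\tau_2^*<\infty$ and $\psi(|\mathcal D|,\tau_2^*)<\tau_1^*<\infty$.
\item[(ii)] Suppose that an algorithm returns, for every design, a bound $\tau_c\in\mathbb N\cup\{\infty\}$ with $\tau_c\le\tau_1^*$. Then there is a design with $\tau_c<\infty$ and $\psi(|\mathcal D|,\tau_c)<\tau_1^*<\infty$.
\item[(iii)] The set of designs with $\tau_1^*=\infty$ is not recursively enumerable, and hence undecidable.
\item[(iv)] Deciding stability under $\mathcal P_1$ for a given design and a given $\bar\tau$ in binary is EXPTIME-hard. No polynomial-time algorithm solves this problem.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{th:main}, and note that $T\le\tau_1^*$. If (i) failed, every halting machine would stop within $\max_{k\le5\Lambda/2}\psi(|\mathcal D|,k)$ steps, which would decide the halting problem.

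Suppose that (ii) failed. If $\tau_c=\infty$, the machine does not halt. Otherwise it halts within $\psi(|\mathcal D|,\tau_c)$ steps or never. This again would decide the halting problem. Statement (iii) holds because the non-halting machines are not recursively enumerable.

For (iv), fix a language in EXPTIME. From an input word, one builds in polynomial time a machine and a binary number $T_0$ such that $T=\infty$ if the word is in the language, and $T\le T_0$ otherwise. The loop is stable for $\bar\tau=2\Lambda(T_0+1)$ exactly in the first case. The last claim follows from the time hierarchy theorem \cite{Hartmanis1965}.
\end{IEEEproof}

\begin{remark}
Statement (ii) covers every valid test that computes a delay bound from a magnitude plot, whatever computable gains or nominal models it uses. By (iii), no effectively generated hierarchy of LMIs certifies all loops that tolerate every delay bound under $\mathcal P_1$.
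\end{remark}

\section{Predictor Design based on Tilings}\label{sec:design}

The transfer function $L$ from $\hat y$ to $y$ will be close to a delayed copy of $(1-z^{-1})/2$. It turns each update of $\hat y$ into one pulse. To sustain an oscillation, the network has to deliver all these pulses. Small additional taps cause a loss of energy unless the time gaps between the updates spell a chain of tiles. Still smaller taps write the letters of these tiles into the pulse heights, where they are checked on arrival.

\subsection{Tiles}

A \emph{tile set} is a finite set with a relation $\to$ and two maps $\inp,\out$ into an alphabet $\{1,\dots,m_0\}$. A \emph{chain} is a sequence $(\vartheta_i)_{i\in\mathbb Z}$ of tiles with $\vartheta_i\to\vartheta_{i+1}$. It is an \emph{$n$-helix}, $n\ge1$, if $\out(\vartheta_i)=\inp(\vartheta_{i+n})$ for all $i$.

\begin{lemma}\label{lem:tiles}
From a Turing machine, one can compute in polynomial time a tile set that has a periodic $n$-helix for each $n>T$ and no $n$-helix for $n\le T$. Its relation $\to$ is strongly connected, and some tile satisfies $\vartheta\to\vartheta$.
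\end{lemma}

\begin{IEEEproof}
A \emph{frame} is a nonempty finite word. Each letter holds a tape symbol and a parity bit, which is the same throughout the word. The first letter carries a flag. Exactly one letter carries the head and the machine state, and exactly one letter carries a clock mark. A \emph{start frame} has a blank tape and the initial state, with head and clock on the first letter.

The \emph{successor} of a frame has the same width and the opposite parity. If the clock is not on the last letter, it advances by one and the machine makes one step, where a halted machine idles. There is no successor if the head would leave the frame. If the clock is on the last letter, a successor exists only if the machine is in the halting state, and it is a start frame. Thus a start frame of width $n$ has infinitely many successors exactly if $n>T$, and its orbit is then periodic.

A nondeterministic finite automaton of polynomial size accepts the pairs of a frame and its successor, read letter by letter. Give it one initial state without incoming transitions and one final state without outgoing transitions. Delete the transitions that lie on no accepting run, and merge the two special states. The tiles are the transitions, $\inp$ and $\out$ are their two letters, and $\vartheta\to\vartheta'$ means that $\vartheta'$ starts where $\vartheta$ ends. This relation is strongly connected. A halted frame of width one gives a tile with $\vartheta\to\vartheta$. For $n>T$, concatenating the accepting runs along the periodic orbit gives a periodic $n$-helix.

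Conversely, in any $n$-helix the letters $\inp(\vartheta_i)$ and $\inp(\vartheta_{i+n})$ have opposite parity, so the merged state is visited between them. The input word is therefore a concatenation of frames of width at most $n$, and the output word is the concatenation of their successors. The two words agree up to a shift, and the flags mark the frame boundaries. So each successor occurs in the input word and has a successor itself. The clock eventually produces a start frame with infinitely many successors. Hence $n>T$.
\end{IEEEproof}

\subsection{Encoding of tiles in update times}

Let $m=6(m_0+2)$. Define a directed graph whose vertices are the pairs $(\vartheta,i)$ of a tile and a \emph{position} $0\le i<m$. Its edges are $(\vartheta,i)\to(\vartheta,i+1)$, and $(\vartheta,m-1)\to(\vartheta',0)$ for $\vartheta\to\vartheta'$. Every edge raises the position by one modulo $3$.

Number the vertices $k=1,\dots,M$. Let $d$ be the relative degree of $\hat P$ plus one, and put
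\[
o_k=k+4M^2k^2+16M^4k^3,\qquad N=4o_M+\hat\tau+d,\qquad \Lambda=mN .
\]
Vertex $k$ gets the \emph{length} $N+o_k\in(N,\frac54N]$. A sum of $\nu\le3$ lengths lies in $(\nu N,(\nu+1)N)$ and determines its summands up to order. Indeed, after subtracting $\nu N$, the expansion in base $4M^2$ yields the first three power sums of the vertex numbers.

Let $\mathcal L_\nu$ be the set of total lengths of the directed paths with $\nu$ vertices. With $B=200N^2$, define the even function
\begin{equation}\label{eq:J}
J(n)=\begin{cases}
-6,& n=0,\\
B(N-|n|),& 0<|n|<N,\\
(-1)^\nu,& |n|\in\mathcal L_\nu,\ \nu=1,2,3,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}

From now on, $O(x)$ is a quantity of modulus at most $N^kx$, and $x\lesssim x'$ means $x\le N^kx'$, where $k$ is an absolute constant. In particular, these bounds do not depend on $\bar\tau$. We use two small parameters
\[
\delta=N^{-k_1},\qquad \eps=N^{-k_2},
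\]
where first $k_1$ and then $k_2\ge2k_1$ are fixed as sufficiently large absolute integers. The hidden exponents $k$ will not depend on $k_1$ or $k_2$.

\subsection{Encoding of letters in pulse heights}

Let $\xi_j=2$ if $3$ divides $j$, and $\xi_j=-1$ otherwise. The indices $im,\dots,im+m-1$ form \emph{cell} $i$. For a word $\chi=(\chi_i)$, the \emph{bump sequence} $\zeta^\chi$ equals $2$ at the indices $im+6$, equals $1$ at the indices $im+6(\chi_i+1)$, and vanishes elsewhere. Define
\begin{equation}\label{eq:profiles}
\begin{aligned}
p_j&=\frac{1+2\eps\xi_j}{1+\eps\xi_j},&\qquad \mu_j^\chi&=1-2\eps\xi_{j+1}+\eps^3\zeta_j^\chi,&\qquad \lambda^\chi&=S^T\mu^\chi,\\
x^\chi&=p\,\lambda^\chi,& v^\chi&=Sx^\chi,& q^\chi&=\mu^\chi/v^\chi .
\end{aligned}
\end{equation}
Up to errors $O(\eps^3)$ caused by the bumps,
\begin{equation}\label{eq:approx}
\lambda^\chi_j=1+\eps\xi_j,\qquad x^\chi_j=1+2\eps\xi_j,\qquad v^\chi_j=1-\eps\xi_{j+1},\qquad q^\chi_j=\frac{1-2\eps\xi_{j+1}}{1-\eps\xi_{j+1}}.
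\end{equation}
A bump at $j$ affects only the indices $j-1,j,j+1$. Hence \eqref{eq:approx} is exact within distance $4$ of every multiple of $m$, and the values on cell $i$ depend on $\chi_i$ only.

\subsection{Loop transfer function}

For a kernel $h$ and an increasing integer sequence $(t_j)$, define the matrix
\begin{equation}\label{eq:A}
A_{jl}=(-1)^{j-l}h(t_j-t_l).
\end{equation}
We say that $(t_j)$ \emph{spells} the chain $(\vartheta_i)$ if $t_{j+1}-t_j$ is the length of $(\vartheta_i,j-im)$ for each $j$ in cell $i$.

\begin{lemma}\label{lem:filter}
One can compute in polynomial time a rational kernel
\[
h(n)=\mathbf 1_{\{n=0\}}+\delta J(n)+O(\eps),
\]
supported on $|n|<4N$, with the following property. Let $(t_j)$ spell a chain, and put $\chi_i=\inp(\vartheta_i)$ and $\chi_i'=\out(\vartheta_i)$. Then $A_{jl}\ge\delta/2$ for $|j-l|\le3$, all other entries vanish, and
\begin{equation}\label{eq:design}
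Av^\chi=x^{\chi'},\qquad A^T\lambda^{\chi'}=\mu^\chi .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first two terms of $h$ produce the symmetric matrix $A^\circ$ with diagonal $1-6\delta$ and entries $\delta$ for $1\le|j-l|\le3$. We add a matrix $X$ that is supported on the pairs $(j,l)$ in a common cell with $1\le|j-l|\le2$. For such a pair, the number $t_j-t_l$ determines the tile and both positions, and it occurs for no pair of another kind. So the block of $X$ can be chosen freely for each tile and stored in $h$.

Fix a cell and write $\lambda'=\lambda^{\chi'}$, $x'=x^{\chi'}$, dropping the superscript $\chi$. Equations \eqref{eq:design} prescribe the row sums and column sums of the block $(\lambda'_jX_{jl}v_l)$ as
\[
\lambda_j'\,(x'-A^\circ v)_j\qquad\text{and}\qquad v_l\,(\mu-A^\circ\lambda')_l .
\]
These numbers are $O(\eps)$ and depend only on the tile of the cell. Their totals agree, for three reasons.
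\begin{itemize}
\item The sum of $\lambda'(A^\circ v)-v(A^\circ\lambda')$ over the cell only contains pairs that cross one of its ends. The sequences coincide near the two ends, so these contributions cancel.
\item For the same reason, summation by parts gives $\sum\mu v=\sum\lambda x$ over the cell.
\item The sum $\sum\lambda x=\sum p\lambda^2$ does not depend on the letter, because a change of letter moves an isolated bump by a multiple of $6$. Hence it equals $\sum\lambda'x'$.
\end{itemize}
The bipartite graph of rows and columns, with the permitted entries as edges, is connected. Solving along a spanning tree from its leaves gives entries that are signed sums of the prescribed numbers. Thus $X=O(\eps)$, which also gives the lower bound on $A_{jl}$.
\end{IEEEproof}

With $K=5N$ and $\tilde h(z)=\sum_nh(n)z^{-n}$, put
\begin{equation}\label{eq:L}
L(z)=\tfrac12(1-z^{-1})\,z^{-K}\,\tilde h(z).
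\end{equation}
This filter is strictly causal and has a finite impulse response.

\subsection{Realization as a filtered Smith predictor}

Since $\tilde h(1)=1+O(\delta)\ne0$, we may define
\begin{equation}\label{eq:CF}
\hat T=-\frac{\tilde h(1)}2(1-z^{-1})z^{-d},\qquad
C=\frac{\hat T}{\hat P(1-\hat T)},\qquad
F=\frac{z^{\hat\tau+d-K}\,\tilde h(z)}{\tilde h(1)\,(1-L(z))}.
\end{equation}
Both $\hat P$ and $C/(1+C\hat P)=\hat T/\hat P$ are stable and proper, so $C$ internally stabilizes $\hat P$. The filter $F$ is proper, and $L(1)=0$ gives $F(1)=1$. The case $\bar\tau=0$ of estimate \eqref{eq:goal} in Appendix~\ref{app:lower}, which concerns $L$ alone, shows that $1/(1-L)$ is stable. Hence $F$ is stable and $(C,F)$ is a design. All steps take polynomial time.

From $z^{-\hat\tau}F\hat T=-L/(1-L)$ one obtains $1+CH=(1+C\hat P)/(1-L)$. The loop \eqref{eq:loop} therefore becomes
\begin{equation}\label{eq:reduced}
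y=L\hat y+f,\qquad f=z^{-\hat\tau}\big(\hat T(1-L)r+\hat Pw\big),\qquad u=\frac{\hat T}{\hat P}(1-L)(r-F\hat y),
\end{equation}
where all transfer functions are stable.

\section{Summary and Outlook}\label{sec:summary}

If old packets are skipped, the admissible delay of a scalar networked Smith predictor loop can follow the running time of an arbitrary Turing machine. This happens for each fixed stable minimum phase plant with rational coefficients. Criteria of the type introduced in \cite{SH_Smith} can be sharpened, but they cannot be brought within a computable factor of the true value for all designs. Neither can the advantage of $\mathcal P_1$ over the other protocols be bounded by a computable function.

The construction needs filters of unbounded order, and it has $L(1)=0$. It says nothing about designs of fixed order, controllers with integral action, or unstable plants. It also leaves open whether stability for all delay bounds is decidable under $\mathcal P_2$ or $\mathcal P_3$.

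\appendices

\section{Proof of the Upper Bounds in Theorem~\ref{th:main}}\label{app:upper}

Suppose that $\hat y_k=(-1)^ja_j$ for $t_j\le k<t_{j+1}$. Put $b=Sa$ and $c=Ab$. The jump of $\hat y$ at $t_l$ is $2(-1)^lb_l$, so
\begin{equation}\label{eq:eta}
\eta(k):=(L\hat y)_{k+K}=\sum_l(-1)^lh(k-t_l)\,b_l,\qquad \eta(t_j)=(-1)^jc_j .
\end{equation}
If $(t_j)$ spells a chain and $a=x^\chi$, then $c=x^{\chi'}$ by \eqref{eq:design}. We need a periodic chain and a bijection $\pi$ of $\mathbb Z$ such that
\begin{equation}\label{eq:pi}
x^{\chi}_{\pi(j)}=x^{\chi'}_j,\qquad \pi(j)-j\ \text{is even},\qquad 18\le\pi(j)-j\le n .
\end{equation}
There are two ways to obtain them.
\begin{enumerate}
\item[(a)] If $T<\infty$, take a periodic $(T+1)$-helix, $n=m(T+1)$ and $\pi(j)=j+n$. This map is increasing.
\item[(b)] For any machine, take the constant chain of a tile with $\vartheta\to\vartheta$. On each cell, $x^\chi$ and $x^{\chi'}$ differ at most by the exchange of two pairs of entries. The distance of these pairs is a multiple of $6$ and at most $m-18$. Let $\pi$ be this exchange followed by a shift by $m$, and let $n=2m$.
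\end{enumerate}
Let all packets with index in $(t_{j-1}+K,\,t_j+K]$ arrive at time $t_{\pi(j)}$. The gaps lie in $(N,\frac54N]$ and $K=5N$. So all delays, and the ages of all held samples, lie between $0$ and $\frac54nN$. Protocol $\mathcal P_2$ selects packet $t_j+K$ at time $t_{\pi(j)}$. In case (a), so does $\mathcal P_1$.

By \eqref{eq:eta} and \eqref{eq:pi}, this packet of $y=L\hat y$ contains $(-1)^{\pi(j)}x^\chi_{\pi(j)}$, which is the required value of $\hat y$. We have found a nonzero periodic solution $y^\circ$ of the unforced loop.

To start it from rest, set $y_k=y_k^\circ$ for $k\ge\hat\tau+d$ and $y_k=0$ before. With the same delays, $f=y-L\hat y$ has finite support in $k\ge\hat\tau+d$. By Assumption~\ref{as:plant}, this $f$ is generated by $r=0$ and some $w\in\ell_2$. Since $y\notin\ell_2$, the loop is not stable. Case (a) gives $\tau_1^*\le\frac54\Lambda(T+1)$, and case (b) gives $\tau_2^*\le\frac52\Lambda$. \hfill$\blacksquare$

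\begin{remark}
The oscillation is bounded, but for $T<\infty$ the bounds \eqref{eq:main} do not rely on this. Multiply $h$ by $\kappa>1$. The recursion $a_{\pi(j)}=\kappa(ASa)_j$ has nonnegative coefficients and, for $\kappa=1$, a positive periodic solution. So it has exponentially growing solutions for $\kappa>1$. On the other hand, \eqref{eq:goal} below persists for $\bar\tau=\Lambda T$ if $\kappa-1$ is small enough, depending on $T$, because $(\kappa-1)L\hat y$ can be absorbed into $f$.
\end{remark}

\section{Proof of the Lower Bound in Theorem~\ref{th:main}}\label{app:lower}

Fix an integer $\bar\tau\le\Lambda T$ and consider $y=L\hat y+f$ under $\mathcal P_1$. By \eqref{eq:reduced}, it suffices to prove
\begin{equation}\label{eq:goal}
\|\hat y\|\le\gamma\|f\|
\end{equation}
with a $\gamma$ that is independent of the delay pattern. We combine weighted estimates in the manner of Schur's test with a Peierls-type argument, in which every defect of the pattern pays for the error terms around it.

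\subsection{Reduction to the selected samples}

Under $\mathcal P_1$ we have $\hat y_k=y_{\sigma(k)}$, where $\sigma$ is nondecreasing and $k-\bar\tau\le\sigma(k)\le k$. Fix a horizon $k_0$ and modify the run after it. Set $f$ to zero, keep $\sigma$ constant until time $k_0+9N$, and then select the current sample. This sample is zero by \eqref{eq:L}. Hold it for $9N$ steps and continue with $\sigma(k)=k$. All samples selected after $k_0$ are then zero, and nothing changes up to $k_0$.

Let $(t_j)_{j\in\mathbb Z}$ be the times at which $\sigma$ increases. Put $a_j=(-1)^j\hat y_{t_j}$ and $s_j=\sigma(t_j)-K$. Then $(s_j)$ is strictly increasing, $a$ has finite support, and
\begin{equation}\label{eq:delay}
a_j\ne0\quad\Longrightarrow\quad K\le t_j-s_j\le K+\bar\tau .
\end{equation}
With $b=Sa$, $c=Ab$ and $\eta$ as in \eqref{eq:eta},
\begin{equation}\label{eq:closed}
a_j=(-1)^j\eta(s_j)+e_j,\qquad \|e\|\le\|f\| .
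\end{equation}
Up to time $k_0$, each sample is used at most $\bar\tau+1$ times. Thus \eqref{eq:goal} follows once we bound $\|a\|$ by a constant multiple of $\|e\|$, uniformly in $k_0$ and the pattern.

\subsection{Weights}

Suppose that $t_j-t_{j-1}$ and $t_{j+1}-t_j$ are the lengths of two vertices joined by an edge. Call $j$ \emph{forward} if the edge points from the first vertex to the second, and \emph{backward} if it points the other way. Let $(\vartheta,i)$ be the head of the edge. Evaluating \eqref{eq:profiles} at position $i$ of a cell with letters $\chi=\inp(\vartheta)$ and $\chi'=\out(\vartheta)$, set
\[
(\beta_j,\omega_j,\tilde q_j,\tilde p_j)=
\begin{cases}
(v_i^\chi,\ x_i^{\chi'},\ q_i^\chi,\ p_i)&\text{if $j$ is forward,}\\
(\lambda_i^{\chi'},\ \mu_i^\chi,\ p_i,\ q_i^\chi)&\text{if $j$ is backward.}
\end{cases}
\]
For all other $j$, set these numbers to $1$. They are always $1+O(\eps)$.

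Call $j$ \emph{regular} if the eight gaps between $t_{j-4}$ and $t_{j+4}$ are the lengths along a directed path, read forward or backward. For regular $j$,
\begin{equation}\label{eq:local}
\sum_lA_{jl}\beta_l=\omega_j,\qquad \sum_lA_{lj}\frac{\omega_l}{\tilde p_l}=\tilde q_j\beta_j ,
\end{equation}
and $A_{jl}$ is positive for $|l-j|\le3$ and zero otherwise. In the forward case this is Lemma~\ref{lem:filter}. The backward case follows because replacing $t_j$ by $-t_{-j}$ turns $A_{jl}$ into $A_{-l,-j}$, which exchanges the two equations in \eqref{eq:design}.

Call $j$ \emph{inherited} if $s_j=t_{\iota(j)}$ for some index $\iota(j)$, and \emph{stray} otherwise. The map $\iota$ is strictly increasing. Put $p_j^*=\tilde p_{\iota(j)}$ for inherited $j$ and $p_j^*=1$ for stray $j$. Call $j$ \emph{clean} if $j-1$ and $j$ are inherited, $\iota(j-1)=\iota(j)-1$, and both $j$ and $\iota(j)$ are regular.

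Pulses produced by a forward pattern may be delivered in a backward or a shifted pattern. The next lemma shows that this gains no energy. It is the reason for the modulation $\xi$.

\begin{lemma}\label{lem:super}
Let $\bar p$ be one of the sequences $(p_{j+s})_j$ and $(q^\chi_{s-j})_j$. Let $\bar q$ be one of the sequences $(q^{\chi'}_{j+s'})_j$ and $(p_{s'-j})_j$. The words and shifts are arbitrary. Then there is a sequence $\varphi=1+O(\eps)$ with
\begin{equation}\label{eq:super}
\bar p\,S^T(\bar q\,S\varphi)\le\varphi .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that $s\equiv s'\pmod 3$. If both sequences are of the first kind, $\varphi_j=x^{\chi'}_{j+s'}$ gives equality by \eqref{eq:profiles}. If both are of the second kind, $\varphi_j=\mu^\chi_{s-j}$ gives equality.

In general, \eqref{eq:profiles} and \eqref{eq:approx} yield
\[
\bar p_j=1+\eps\xi_j'-\eps^2(\xi_j')^2+O(\eps^3),\qquad
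\bar q_{j-1}=1+\eps\xi_j''-\eps^2(\xi_j'')^2+O(\eps^3).
\]
Here $\xi_j'$ is $\xi_{j+s}$ or $-\xi_{j-s-1}$, and $\xi_j''$ is $-\xi_{j+s'}$ or $\xi_{j-s'-1}$, for the first and second kind respectively. So $\xi'+\xi''\ne0$ in all cases not yet treated.

On sequences of period $3$, the operators $S$ and $S^T$ preserve the mean $\langle\cdot\rangle$. They multiply the mean-free part by $-\frac12$ and shift it by one index, in opposite directions. Take $\varphi=1+\eps\varphi'+\eps^2\varphi''$, where $\varphi'=(4\xi'-2\xi'')/3$ and $\varphi''$ is mean-free with period $3$. In $\bar pS^T(\bar qS\varphi)-\varphi$, the coefficient of $\eps$ is $\xi'-\frac12\xi''-\frac34\varphi'=0$. The coefficient of $\eps^2$ has mean
\[
\big\langle-(\xi')^2-(\xi'')^2-\tfrac12\xi''\varphi'+\xi'(\varphi'-\xi')\big\rangle
=-\tfrac23\big\langle(\xi'+\xi'')^2\big\rangle\le-\tfrac29 .
\]
It contains $\varphi''$ only through the term $-\frac34\varphi''$, which we choose to cancel its mean-free part. The remaining negative constant dominates the error $O(\eps^3)$.
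\end{IEEEproof}

On a maximal run of clean indices, $p^*$ and $\tilde q$ are restrictions of sequences as in Lemma~\ref{lem:super}. For clean $j$, let $\varphi$ be the sequence that the lemma provides for the run of $j$. For unclean $j$, let $\varphi\equiv1$. In both cases put
\[
g_j=\tfrac12\sqrt{\tilde q_j\varphi_{j-1}\varphi_j}\,\Big(\frac{a_j}{\varphi_j}-\frac{a_{j-1}}{\varphi_{j-1}}\Big),\qquad G=\sum_jg_j^2,\qquad G_j=\sum_{|l-j|\le15N}g_l^2 .
\]
Then $\sum_jG_j\lesssim G$ and
\begin{equation}\label{eq:step}
a_j=(1+O(\eps))a_{j-1}+(2+O(\eps))g_j .
\end{equation}
Iterate this relation, and use that $A=I+O(\delta)$ vanishes for $|j-l|\ge4N$. For $|l-j|\le10N$, this gives
\begin{equation}\label{eq:compare}
a_l,\,b_l=(1+O(\eps))a_j+O\big(G_j^{1/2}\big),\qquad c_l=(1+O(\delta))a_j+O\big(G_j^{1/2}\big).
\end{equation}
In particular, $b_l^2\le3b_j^2+O(G_j)$ and $a_l^2+b_l^2+c_l^2\lesssim\min\{a_j^2,b_j^2,c_j^2\}+G_j$.

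The defects of the pattern are measured by
\[
Z=\sum_{j\text{ irregular}}b_j^2,\qquad Z'=\sum_{j\text{ unclean}}b_j^2,\qquad
U=\sum_{j\notin\operatorname{range}\iota}c_j^2,\qquad Y=\sum_{j\text{ stray}}\eta(s_j)^2 .
\]

\subsection{Energy loss in the filter}

Let $E_{jl}=(-1)^{j-l}J(t_j-t_l)$ and $\varrho_j=\sum_lE_{jl}$. The matrix $E$ is symmetric, and $\varrho_j=0$ for regular $j$. We first show that
\begin{equation}\label{eq:rowsums}
\sum_j\varrho_jb_j^2\le-\tfrac1{24}Z+O(G).
\end{equation}
Call $j$ \emph{short} if $t_{j+1}-t_j<N$. Call $j$ \emph{bad} unless $t_{j+\nu}-t_j\in\mathcal L_\nu$ for all $\nu=1,2,3$. Split $\varrho_j$ into $-3+\sum_{l>j}E_{jl}$ and its mirror image.

In the first part, the terms with $t_l-t_j<N$ alternate in sign, begin with a negative term, and decrease in modulus by at least $B$. Their sum is at most $-B$ if $j$ is short, and it is empty otherwise. The remaining terms add up to at most $3N$.

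If no short index lies within distance $4N$ of $j$, each interval $[\nu N,(\nu+1)N)$ contains at most one difference $t_l-t_j$. The first part is then at most $0$, and at most $-1$ if $j$ is bad. Likewise, the mirror image is always at most $3N$, and at most $0$ if no short index is that close. Altogether,
\[
\varrho_j\le-\mathbf 1_{\{j\text{ bad}\}}-B\,\mathbf 1_{\{j\text{ short}\}}+(6N+1)\,\#\{l\text{ short}:|l-j|\le4N\}.
\]
Multiply by $b_j^2$, sum, and use $b_j^2\le3b_l^2+O(G_l)$ in the last term. Since $B\ge3(6N+1)(8N+1)$, we get $\sum_j\varrho_jb_j^2\le-\sum_{j\text{ bad}}b_j^2+O(G)$.

Suppose that none of $j-4,\dots,j+3$ is bad. Sums of lengths determine their summands. So the eight gaps around $t_j$ are lengths of vertices, consecutive vertices are joined by an edge, and any three consecutive vertices have distinct positions modulo $3$. The last property excludes a change of direction, so $j$ is regular. Consequently $Z\le24\sum_{j\text{ bad}}b_j^2+O(G)$, which proves \eqref{eq:rowsums}.

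Now put $\Pi_{jl}=\omega_jA_{jl}/(\tilde p_j\beta_l)$ and
\[
\Phi_j=\frac{c_j^2}{\tilde p_j}-\sum_l\Pi_{jl}b_l^2+\Big(\sum_l\Pi_{lj}-\tilde q_j\Big)b_j^2,
\qquad\text{so that}\qquad
\sum_j\Phi_j=\sum_j\frac{c_j^2}{\tilde p_j}-\sum_j\tilde q_jb_j^2 .
\]
For regular $j$, equations \eqref{eq:local} give exactly $\Phi_j=-V_j$, where
\begin{equation}\label{eq:V}
V_j=\frac{\omega_j}{\tilde p_j}\sum_lA_{jl}\beta_l\Big(\frac{b_l}{\beta_l}-\frac{c_j}{\omega_j}\Big)^2\ge0 .
\end{equation}
Put $V_j=0$ for irregular $j$, and $V=\sum_jV_j$. For irregular $j$, we use that both $A$ and $\Pi$ equal $I+\delta E+O(\eps)$, with $\eps\le\delta^2$. Expanding and applying \eqref{eq:compare} gives
\begin{align*}
\Phi_j&=2\delta\varrho_jb_j^2-\delta\sum_lE_{jl}(b_l-b_j)^2+O(\delta^2)\sum_{|l-j|<4N}b_l^2\\
&=2\delta\varrho_jb_j^2+O(\delta G_j)+O(\delta^2b_j^2).
\end{align*}
By \eqref{eq:rowsums} and the smallness of $\delta$,
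\begin{equation}\label{eq:filter}
\sum_j\frac{c_j^2}{\tilde p_j}+V+\frac{\delta}{20}Z\le\sum_j\tilde q_jb_j^2+O(\delta G).
\end{equation}

\subsection{Energy loss in the network}

\emph{Stray samples.} Let $i$ be stray with $\eta(s_i)\ne0$, and let $t_j$ be an update time nearest to $s_i$. Then $|t_j-s_i|<4N$. Since $h(n)=O(\delta)$ for $n\ne0$, relations \eqref{eq:eta} and \eqref{eq:compare} give $\eta(s_i)^2\lesssim\delta^2(c_j^2+G_j)$.

Either $c_j^2$ is a term of $U$, or $t_j=s_{i'}$ for some $i'$. In the second case $|i-i'|<4N$, because $(s_i)$ is a strictly increasing integer sequence. Then \eqref{eq:closed} and \eqref{eq:compare} give $c_j^2\lesssim\eta(s_i)^2+e_i^2+e_{i'}^2+G_i$. Each $j$ serves at most $8N$ indices $i$. Summing yields $Y\lesssim\delta^2(U+G+Y+\|e\|^2)$, and hence
\begin{equation}\label{eq:stray}
Y\lesssim\delta^2\big(U+G+\|e\|^2\big).
\end{equation}

\emph{Unclean indices.} We claim that
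\begin{equation}\label{eq:unclean}
Z'\lesssim Z+U+G+\|e\|^2 .
\end{equation}
Let $j$ be unclean. If $j$ is irregular, then $b_j^2$ is a term of $Z$. If some $i\in\{j-1,j\}$ is stray, then $b_j^2\lesssim\eta(s_i)^2+e_i^2+G_i$. Otherwise put $l=\iota(j)$, so that $b_j^2\lesssim c_l^2+e_j^2+G_j$. In this case either $l$ is irregular, and $c_l^2\lesssim b_l^2+G_l$, or $l-1$ is not in the range of the increasing map $\iota$, and $c_l^2\lesssim c_{l-1}^2+G_{l-1}$. Since $\iota$ is injective, summation and \eqref{eq:stray} prove \eqref{eq:unclean}.

\emph{Balance.} With the sequence $\varphi$ attached to $j$, direct expansion shows that
\[
\tilde q_jb_j^2+g_j^2=\tfrac12\,\tilde q_j(S\varphi)_j\Big(\frac{a_{j-1}^2}{\varphi_{j-1}}+\frac{a_j^2}{\varphi_j}\Big).
\]
Sum over $j$. If $j$ and $j+1$ are clean, the total coefficient of $a_j^2$ is at most $1/p_j^*$ by \eqref{eq:super}. Otherwise it is $1/p_j^*+O(\eps)$. Therefore
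\begin{equation}\label{eq:hold}
\sum_j\tilde q_jb_j^2+G\le\sum_j\frac{a_j^2}{p_j^*}+O\big(\eps(Z'+G)\big).
\end{equation}
By \eqref{eq:closed}, $a_j^2\le\eta(s_j)^2+2|a_je_j|$. For inherited $j$ we have $\eta(s_j)^2=c_{\iota(j)}^2$. Hence
\begin{equation}\label{eq:select}
\sum_j\frac{a_j^2}{p_j^*}+\frac U2\le\sum_j\frac{c_j^2}{\tilde p_j}+Y+O\big(\|a\|\,\|e\|\big).
\end{equation}
Add \eqref{eq:filter}, \eqref{eq:hold} and \eqref{eq:select}. The three weighted sums are finite and cancel. With \eqref{eq:stray}, \eqref{eq:unclean} and $R=\|e\|(\|a\|+\|e\|)$, what remains is
\[
G+\frac U2+V+\frac\delta{20}Z\le O\big(\delta(G+U)\big)+O(\eps Z)+O(R).
\]
By the choice of $\delta$ and $\eps$, the first two terms on the right are absorbed on the left. Using \eqref{eq:unclean} once more,
\begin{equation}\label{eq:loss}
G+V+Z'+\|e\|^2\le\gamma_1R,
\end{equation}
where $\gamma_1$ depends on $N$ only.

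\subsection{From energy loss to a finite gain}

We show that there are $W$ and $\gamma_2$, depending only on the construction and on $\bar\tau$, such that for every $i$
\begin{equation}\label{eq:observe}
a_i^2\le\gamma_2\sum_{j\in\mathcal I}\big(g_j^2+V_j+e_j^2+\mathbf 1_{\{j\text{ unclean}\}}b_j^2\big),\qquad \mathcal I=\{j:|j-i|\le W\}.
\end{equation}
We may assume that $a_i\ne0$ and $W>K+\bar\tau$. If $\mathcal I$ contains an unclean index $j$, then $a_j^2\lesssim b_j^2+g_j^2$, and \eqref{eq:observe} follows by iterating \eqref{eq:step}.

Otherwise the gaps on $\mathcal I$ follow one directed path, forward or backward, and $n=j-\iota(j)$ is constant on $\mathcal I$. By \eqref{eq:delay}, $K\le t_i-t_{i-n}\le K+\bar\tau$. Thus $1\le n<W$. All gaps on $\mathcal I$ exceed $N$, and so
\begin{equation}\label{eq:n}
nN<K+\bar\tau\le mN(T+1).
\end{equation}
By \eqref{eq:closed}, $e_j=a_j-(-1)^nc_{j-n}$ on $\mathcal I$. Hence
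\begin{equation}\label{eq:form}
\sum_{j\in\mathcal I}V_j+\sum_{j,\,j-n\in\mathcal I}e_j^2
\end{equation}
is a positive semidefinite quadratic form in finitely many entries of $a$. It is determined by the path, its direction and $n$, so only finitely many such forms occur. It remains to show that $a_i=0$ on the kernel of each of them.

On the kernel, \eqref{eq:V} and the positivity of $A_{jl}$ for $|j-l|\le3$ give $b=\kappa\beta$ and $c=\kappa\omega$ on $\mathcal I$, with one constant $\kappa$. Then $a_j=(-1)^n\kappa\,\omega_{j-n}$ whenever $j,j-n\in\mathcal I$. If $\kappa=0$, then $a_i=0$.

Suppose that $\kappa\ne0$. From $b=Sa$ and the positivity of $\beta$ and $\omega$, we get $\beta_j=(S\omega)_{j-n}$ for $2W-n$ consecutive indices. Renumber the indices along the direction of the path. Let $\chi$ and $\chi'$ be the input and output words of its tiles. The last identity then reads
\[
v_j^\chi=v_{j-n}^{\chi'}\quad\text{(forward case)},\qquad\qquad \lambda_j^\chi=\lambda_{j-n}^{\chi'}\quad\text{(backward case)}.
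\]
The terms of order $\eps$ in \eqref{eq:approx} force $3\mid n$. At an index $j$ divisible by $3$, each of $v_j^\chi$ and $\lambda_j^\chi$ is a fixed, strictly increasing affine function of $\zeta_j^\chi$. So $\zeta^\chi_j=\zeta^{\chi'}_{j-n}$ on this stretch. For large $W$, the bumps of height $2$ force $n=mn'$ with an integer $n'$. The bumps of height $1$ then force $\out(\vartheta_k)=\inp(\vartheta_{k+n'})$ on all complete cells of the stretch.

Choose $W$ so large that, for every $n'\le K+\bar\tau$, some block of $n'$ consecutive tiles must occur twice in the stretch. Repeating the part between the two occurrences gives an $n'$-helix. But $n'\le T$ by \eqref{eq:n}, which contradicts Lemma~\ref{lem:tiles}. This proves \eqref{eq:observe}.

Summing \eqref{eq:observe} over $i$ and using \eqref{eq:loss} gives
\[
\|a\|^2\le(2W+1)\gamma_1\gamma_2\,\|e\|\,(\|a\|+\|e\|).
\]
Thus $\|a\|$ is bounded by a constant multiple of $\|e\|$. This establishes \eqref{eq:goal}, and with it $\tau_1^*\ge\Lambda T$. \hfill$\blacksquare$

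\begin{thebibliography}{99}

\bibitem{Normey2009}
J.~E. Normey-Rico and E.~F. Camacho, ``Unified approach for robust dead-time compensator design,'' \emph{Journal of Process Control}, vol.~19, no.~1, pp. 38--47, 2009.

\bibitem{Kao2004}
C.-Y. Kao and B.~Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol.~40, no.~8, pp. 1429--1434, 2004.

\bibitem{Li2011}
X.~Li and H.~Gao, ``A new model transformation of discrete-time systems with time-varying delay and its application to stability analysis,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~9, pp. 2172--2178, 2011.

\bibitem{SH_LCSS}
M.~Steinberger and M.~Horn, ``A stability criterion for networked control systems with packetized transmissions,'' \emph{IEEE Control Systems Letters}, vol.~5, no.~3, pp. 911--916, 2021.

\bibitem{SH_Smith}
M.~Steinberger and M.~Horn, ``From classical to networked control: Retrofitting the concept of Smith predictors,'' arXiv:2010.05486, 2020.

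\bibitem{SH_acausal}
M.~Steinberger and M.~Horn, ``A non-conservative stability criterion for networked control systems with time-varying packet delays,'' arXiv:2103.16514, 2021.

\bibitem{Jungers2014}
R.~M. Jungers, A.~D'Innocenzo, and M.~D. Di~Benedetto, ``Modeling, analysis and design of linear systems with switching delays,'' arXiv:1401.1673, 2014.

\bibitem{Blondel2000}
V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol.~41, no.~2, pp. 135--140, 2000.

\bibitem{Toker1996}
O.~Toker and H.~\"Ozbay, ``Complexity issues in robust stability of linear delay-differential systems,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~9, pp. 386--400, 1996.

\bibitem{Switched2026}
``Uniform stability of continuous-time switched linear systems is undecidable,'' preprint, arXiv:2612.44214.

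\bibitem{Abdulla1996}
P.~A. Abdulla and B.~Jonsson, ``Undecidable verification problems for programs with unreliable channels,'' \emph{Information and Computation}, vol.~130, no.~1, pp. 71--90, 1996.

\bibitem{Mayr2003}
R.~Mayr, ``Undecidable problems in unreliable computations,'' \emph{Theoretical Computer Science}, vol.~297, pp. 337--354, 2003.

\bibitem{Berger1966}
R.~Berger, ``The undecidability of the domino problem,'' \emph{Memoirs of the American Mathematical Society}, no.~66, 1966.

\bibitem{Hartmanis1965}
J.~Hartmanis and R.~E. Stearns, ``On the computational complexity of algorithms,'' \emph{Transactions of the American Mathematical Society}, vol.~117, pp. 285--306, 1965.

\end{thebibliography}

\end{document}
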